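# Heterogeneous Label Shift: The Price of Alignment for Weight Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modal transfer under label shift often maps two modalities into a latent space where their class-conditional distributions agree, and estimates the importance weights there. The guarantee of Xu, Tang and Hou (2025) for this step is inversely proportional to the smallest singular value of the latent confusion matrix. We determine the worst case of this quantity up to absolute constants. Suppose each modality has a $k$-class classifier whose row-normalized confusion matrix has smallest singular value at least $\sigma$. Then some randomized aligned classifier achieves $\sigma/(400\sqrt k)$. For $k\ge16$ and $\sigma\le1/20$, we construct modalities on which none exceeds $91\sigma/\sqrt k$. The loss is also statistical. With uniform source labels, bounded weights, known class-conditional distributions and $k\ge32$, estimating the weights from aligned features takes order $k$ times more target samples in the worst case than estimating them from raw features. If the modalities are instead measured by their smallest normalized Fisher eigenvalue $\lambda\le1/800$, the factor is of order $k/\lambda$. Both factors are sharp.

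## 1. Introduction

Many transfer tasks change the encoding of the data and the frequencies of the classes at once. A topic classifier trained on Spanish news, for example, may have to serve an English collection with a different mix of topics. Xu et al. (2025) call this problem Heterogeneous Label Shift (HLS). Their framework seeks two feature transformations whose outputs have the same distribution within every class, a property they name Heterogeneous Feature Alignment (HFA). It then estimates the importance weights from a confusion matrix $\mathbf C$, as in ordinary label shift.

Their Theorem 4.8 bounds the weight error by a sampling term divided by $\sigma_{\min}(\mathbf C)$. This leaves three questions. (1) The matrix $\mathbf C$ is produced by the alignment, and constant transformations already satisfy HFA. If both modalities are informative, must there be an alignment with a well-conditioned $\mathbf C$? (2) If not, can a richer latent space or a better estimator recover the loss? (3) Does approximate alignment avoid it?

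We answer these questions by showing that two modalities can each be well conditioned while every signal they share is spread almost evenly over the classes. Aligned features then behave like locally private ones, although no privacy was requested. Our contributions are as follows.

- We prove that the best aligned conditioning of two $\sigma$-conditioned modalities is of order $\sigma/\sqrt k$ in the worst case, for $k\ge16$ and $\sigma\le1/20$. The impossibility covers all transformations and latent spaces. The matching construction has exactly $k$ outputs and loses no logarithmic factor.

- For uniform source labels and bounded weights, we find the worst-case minimax risk of weight estimation with and without alignment. Alignment multiplies the required target sample size by order $k$, or by order $k/\lambda$ when the modalities are measured by Fisher information. Theorem 4.4 gives the parameter ranges.

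- When $k\ge16$ is a power of two, we show that the factor $k$ persists in our example under a weak substitute for alignment. It is enough that the bias of the confusion-matrix estimator is at most one fifth of the shift.

## 2. Related Works

**Label shift.** Lipton et al. (2018) estimate importance weights by inverting a confusion matrix, and Azizzadenesheli et al. (2019) regularize the inversion. Garg et al. (2020) relate this method to maximum likelihood and express its error through the second moments of a calibrated predictor. Vaz et al. (2019) prove minimax lower bounds for class proportions, and Li et al. (2026) construct confidence regions for the weights. In these works the two domains share a feature space, so no alignment is needed.

**Aligned representations.** Zhao et al. (2019) show that matching marginal feature distributions is costly under label shift. Tachet des Combes et al. (2020) therefore match class-conditional distributions, and note that a perfect classifier does so. Xu et al. (2025) extend this approach to heterogeneous features. These last two papers are the closest to ours, and both assume that the aligned confusion matrix is invertible. Wang et al. (2026) treat label shift with missing modalities under a stable-alignment assumption. We know of no earlier bound on the aligned conditioning in terms of the conditioning of the modalities.

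**Common garblings.** An aligned representation is a common garbling of two experiments in the sense of Blackwell (1953). A best one need not exist (Bertschinger & Rauh, 2014). Kolchinsky (2022; 2026) studies the largest mutual information that such a garbling can carry. The same constraint appears as equalized odds (Hardt et al., 2016; Putzel & Lee, 2022). Weight estimation poses a different objective, since it needs information about every contrast between classes.

**Techniques.** Our example places classes on the edges of an expander, as in the codes of Tanner (1981) and the almost Euclidean subspaces of Guruswami et al. (2010). The passage from flat likelihoods to a risk bound is the standard one in local privacy (Duchi et al., 2018; Acharya et al., 2020), where the same factor $k$ arises. Our positive result uses the cosine-squared density, which minimizes Fisher information on an interval (see Huber, 1974). It also uses restricted invertibility (Spielman & Srivastava, 2012), iterated in the manner of Spencer (1985).

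## 3. Problem Setting and Concepts

### 3.1. Problem Setting

The label space is $[k]=\{1,\dots,k\}$. A *modality* is a family $P=(P_y)_{y\in[k]}$ of class-conditional distributions on a measurable space. The source and target modalities $P^s$ and $P^t$ may live on different spaces. Source labels are uniform, and the target label distribution is $\mathbf w/k$, where

$$\mathbf w\in\mathcal W=\{\mathbf w\in[\tfrac12,\tfrac32]^k:\ \mathbf 1^\top\mathbf w=k\}.$$

*Problem* 1 (Price of alignment). Suppose $P^s$ and $P^t$ are known. How well can $\mathbf w$ be estimated from $n$ unlabeled target instances, if they may be used only through transformations that satisfy HFA?

Giving the learner both modalities removes the difficulty of finding an alignment. Any remaining loss is due to the requirement itself.

We write $\|\cdot\|$ for the Euclidean or operator norm. For a vector $f$, we write $\bar f$ for the mean of its entries and $f^\circ=f-\bar f\mathbf 1$. The symbol $\asymp$ hides absolute constants, which we have not optimized.

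### 3.2. Concepts

● *Transformations and Alignment.* Transformations and classifiers may be randomized, so formally they are Markov kernels.

**Definition 3.1** (HFA; Xu et al., 2025). Transformations $\mathbf T_s,\mathbf T_t$ into a common measurable space satisfy HFA if, for every $y$, they send $P^s_y$ and $P^t_y$ to the same distribution $M_y$. We call $M=(M_y)_y$ an *aligned representation*.

Randomization strengthens our impossibility results. Our construction does not need it when the class-conditional distributions are atomless. In that case any kernel into a finite set can be replaced by a map with the same output distributions (Dvoretzky et al., 1951).

● *Conditioning.* A classifier has the row-stochastic confusion matrix $K(y,z)=\Pr(\text{prediction }z\mid Y=y)$. The matrix used by Xu et al. is $\mathbf C=K^\top/k$, so $\sigma_{\min}(\mathbf C)=\sigma_{\min}(K)/k$.

**Definition 3.2** (Conditioning). A modality is *$\sigma$-conditioned* if one of its classifiers has $\sigma_{\min}(K)\ge\sigma$. The *aligned conditioning* $\sigma_{\rm HFA}(P^s,P^t)$ is the supremum of $\sigma_{\min}(K)$ over all classifiers of all aligned representations.

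A classifier of an aligned representation is itself an aligned representation, with latent space $[k]$.

● *Fisher Index.* Let $\eta(x)\in\mathbb R^k$ be the posterior distribution of the label under the uniform prior. Let $W$ be the confusion matrix of the classifier that draws its prediction from $\eta(x)$. Then $W=k\,\mathbb E[\eta\eta^\top]$ under uniform labels, so $W$ is symmetric and positive semidefinite. On zero-sum directions, $W/k$ is the Fisher information of one instance about $\mathbf w$ at $\mathbf w=\mathbf 1$.

**Definition 3.3** (Fisher index). The *Fisher index* of a modality is the smallest eigenvalue of $W$.

● *Risks.* Given $n$ independent draws from $\frac1k\sum_yw_yM_y$, with $M$ known, let

$$\mathcal R_n(M)=\inf_{\hat{\mathbf w}}\sup_{\mathbf w\in\mathcal W}\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2 .$$

The *raw risk* is $\mathcal R_n(P^t)$. The *aligned risk* is the infimum of $\mathcal R_n(M)$ over aligned representations $M$. Thus the transformations are chosen optimally, but before these $n$ instances are seen.

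## 4. Theoretical Analysis of Alignment

This section states the main results. All proofs are given in Appendix A.

### 4.1. Conditioning Theorem of HLS

**Theorem 4.1** (Conditioning Theorem).

*(a) For every $k\ge2$ and every pair of $\sigma$-conditioned modalities,*

$$\sigma_{\rm HFA}(P^s,P^t)\ge\frac{\sigma}{400\sqrt k}.$$

*(b) Let $0<\sigma\le1/20$, and let $m$ be a power of two with $16\le m\le k$. There are $\sigma$-conditioned modalities, each of which classifies $k-m$ of the classes without error, such that*

$$\sigma_{\rm HFA}(P^s,P^t)\le\frac{64\,\sigma}{\sqrt m}.$$

*The largest admissible $m$ gives $\sigma_{\rm HFA}\le91\sigma/\sqrt k$.*

Each modality on its own has a classifier with $1/\sigma_{\min}(\mathbf C)\le k/\sigma$. After alignment, this factor in Theorem 4.8 of Xu et al. is of order $k^{3/2}/\sigma$ in the worst case. Part (b) covers every aligned pair of transformations, including pairs learned from data.

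High accuracy does not prevent the loss. Taking $m\approx\varepsilon k$ gives Bayes error at most $\varepsilon$ in both modalities under uniform labels, while $\sigma_{\rm HFA}=O(\sigma/\sqrt{\varepsilon k})$. Some upper limit on $\sigma$ is necessary in (b), because $\sigma=1$ forces perfect classification.

### 4.2. Heterogeneous Feature Alignment

The example uses the following result of Marcus et al. (2015), obtained by repeated 2-lifts of the complete bipartite graph $K_{4,4}$. For every power of two $m\ge16$, there is a 4-regular bipartite graph with $m$ edges whose biadjacency matrix has second singular value at most $2\sqrt3$.

**Definition 4.2** (Expander pair). Identify $m$ of the classes with the edges of this graph. Let $\Pi_s$ be the orthogonal projection of $\mathbb R^m$ that averages over the four edges at each left vertex. Define $\Pi_t$ in the same way for right vertices, and put

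$$K_i=\sigma I+(1-\sigma)\Pi_i,\qquad i\in\{s,t\}.$$

In modality $i$, an instance of the edge class $e$ is an edge drawn from $K_i(e,\cdot)$. Each of the other $k-m$ classes emits a private symbol.

Thus each modality confuses a class with only three others. Since $K_i$ has eigenvalues $1$ and $\sigma$, both modalities are $\sigma$-conditioned. Replacing each symbol by the uniform distribution on its own unit cube gives an equivalent example with densities on Euclidean spaces.

**Lemma 4.3** (Shared signals are flat). *Let $\sigma\le1/20$. Let $f=K_sa$ and $g=K_tb$, where $a,b\in\mathbb R^m$ are nonnegative. If $\|f-g\|\le\|f^\circ\|/5$, then*

$$\|f^\circ\|\le16\,\sigma\sqrt m\,\bar f .$$

Here $f$ plays the role of the likelihood vector of one latent point. Nonnegativity keeps $f$ nearly constant around each left vertex. Alignment does the same around each right vertex, and expansion then makes $f$ nearly constant overall.

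### 4.3. Importance Weight Estimation

A small singular value alone would leave room for a better estimator. The next theorem rules this out.

**Theorem 4.4** (Sharp rates). *Let $k\ge32$, $n\ge1$, $0<\sigma\le1/20$ and $0<\lambda\le1/800$. Up to absolute constants, the worst-case risks are as follows.*

| Assumption on both modalities | Raw risk | Aligned risk |
|---|---|---|
| $\sigma$-conditioned | $\min\{k,\ k^2/(\sigma^2n)\}$ | $\min\{k,\ k^3/(\sigma^2n)\}$ |
| Fisher index at least $\lambda$ | $\min\{k,\ k^2/(\lambda n)\}$ | $\min\{k,\ k^3/(\lambda^2n)\}$ |

*In each row, a single pair of modalities attains both entries for all $n$.*

To reach any squared error below a small constant times $k$, alignment therefore multiplies the worst-case target sample size by order $k$ in the first row and by order $k/\lambda$ in the second. The extra factor $1/\lambda$ has its own cause. Each modality may tell two classes apart only through a rare cue, with the two cues pointing to opposite classes. No aligned feature can then be a decisive cue for either class.

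The raw benchmark is identifiable within HLS under a natural condition. Suppose the two halves of a parallel instance are independent given their shared label, whose distribution $p$ has full support. If $K'_s,K'_t$ are the confusion matrices of two classifiers, their predictions have joint law $K_s'^\top\operatorname{diag}(p)K'_t$. When $K'_s$ is known and invertible, this law determines $p$ and then $K'_t$. We do not bound the number of parallel instances that this route requires.

### 4.4. Approximate Alignment

Learned transformations satisfy HFA only approximately. Suppose the resulting source and target classifiers have confusion matrices $M_s$ and $M_t$, with $M_s$ invertible. The population version of the confusion-matrix estimator, $\mathbf C^{-1}\boldsymbol\mu$ in the notation of Xu et al., equals

$$\mathbf w_\infty=M_s^{-\top}M_t^\top\mathbf w .$$

Under HFA it equals $\mathbf w$. Ignoring the shift altogether gives error $\|\mathbf w-\mathbf 1\|$.

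**Theorem 4.5** (Bias or variance). *Take the expander pair with $m=k$ and $\sigma\le1/20$. Suppose that*

$$\|\mathbf w_\infty-\mathbf w\|\le\tfrac15\|\mathbf w-\mathbf 1\|\qquad\text{for all }\mathbf w\in\mathcal W .$$

*Then $\sigma_{\min}(M_s)\le64\sigma/\sqrt k$, and $\mathcal R_n(M_t)\ge c\min\{k,k^3/(\sigma^2n)\}$ for an absolute constant $c>0$.*

On this pair, removing four fifths of every shift already costs as much as exact alignment, up to constants.

## 5. Construction of an Optimal Alignment

This section gives the construction behind Theorem 4.1(a). Here $K_s,K_t$ denote arbitrary $k\times k$ confusion matrices of the two modalities with $\sigma_{\min}(K_i)\ge\sigma$. It suffices to find a well-conditioned matrix $M$ such that both $K_i^{-1}M$ are row-stochastic. These two matrices then relabel the predictions at random, and both resulting classifiers have confusion matrix $M$.

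### 5.1. Directions Available to Both Modalities

Define

$$B=\{h\in\mathbb R^k:\ \|K_s^{-1}h\|_\infty\le1,\ \|K_t^{-1}h\|_\infty\le1\}.$$

Since $K_i^{-1}\mathbf 1=\mathbf 1$, the vector $K_i^{-1}(\mathbf 1+h)$ is nonnegative for every $h\in B$. We therefore need many long, well-spread vectors in $B$. Random signs and a union bound over the $2k$ constraints would lose a factor $\sqrt{\log k}$. The following lemma avoids that loss.

**Lemma 5.1** (Bounded vectors with large covariance). *Let $u_1,\dots,u_N$ span $\mathbb R^r$. There is a random vector $H$ such that $|\langle u_j,H\rangle|\le1$ for all $j$ almost surely, and*

$$\mathbb E[HH^\top]\succeq\Big(\pi^2\sum_ju_ju_j^\top\Big)^{-1}.$$

A confusion matrix has only $k$ columns, so we must also pass from a distribution to a basis.

**Lemma 5.2** (Weighted basis). *Every subspace $E\subseteq\mathbb R^k$ of dimension $d\ge1$ contains vectors $h_1,\dots,h_d\in B$, with weights $\beta_z>0$, such that $\sum_z\beta_z\le1$ and*

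$$\Big(\sum_{z=1}^d\beta_z^2\langle h_z,x\rangle^2\Big)^{1/2}\ge\frac{\sigma}{32\sqrt d}\,\|P_Ex\|\qquad\text{for all }x\in\mathbb R^k,$$

*where $P_E$ is the orthogonal projection onto $E$.*

### 5.2. The Aligned Classifier

Choose $h_0\perp\mathbf 1$ with $\|h_0\|=\sigma$, and note that $h_0\in B$. Apply Lemma 5.2 to $E=\{\mathbf 1,h_0\}^\perp$, omitting this step if $k=2$. Let $M$ have the columns

$$f_0=\tfrac14\big(\mathbf 1+\tfrac12h_0\big),\qquad f_z=\tfrac{\beta_z}4\big(\mathbf 1+\tfrac12h_0+\tfrac12h_z\big)\quad(1\le z\le k-2),\qquad f_{k-1}=\mathbf 1-\sum_{z=0}^{k-2}f_z. \tag{1}$$

The column $f_0$ serves as a reference. Subtracting a multiple of it from $f_z$ isolates the direction $h_z$.

**Theorem 5.3.** *For the matrix $M$ in (1), both $K_s^{-1}M$ and $K_t^{-1}M$ are row-stochastic, and $\sigma_{\min}(M)\ge\sigma/(400\sqrt k)$.*

## 6. Conclusion

Aligning two modalities can destroy information about label shift that each of them carries separately. In the stated parameter ranges, the worst-case loss is of order $\sqrt k$ in conditioning and of order $k$ or $k/\lambda$ in target sample size. Avoiding it requires further assumptions on how the modalities relate, or an estimator that uses unaligned features. Our results are worst-case statements about known modalities, and we report no experiments. The largest constant $\sigma$ for which the full loss can occur remains open.

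# A. Omitted Proofs

## A.1. Heterogeneous Feature Alignment

### A.1.1. Proof of Lemma 4.3

*Proof.* **Expansion.** Let $v\in\operatorname{range}\Pi_s$ and $v'\in\operatorname{range}\Pi_t$ have zero sum. Write $v_e=\alpha(\text{left end of }e)$ and $v'_e=\alpha'(\text{right end of }e)$. Then $\alpha,\alpha'$ have zero sum, $\|v\|=2\|\alpha\|$ and $\|v'\|=2\|\alpha'\|$. The singular value bound gives

$$|\langle v,v'\rangle|\le2\sqrt3\,\|\alpha\|\|\alpha'\|=\tfrac{\sqrt3}2\|v\|\|v'\|.$$

So nonzero $v,v'$ make an angle of at least $30^\circ$. We claim that every zero-sum vector $x$ satisfies

$$\|x\|\le2\big(\|x-\Pi_sx\|+\|x-\Pi_tx\|\big). \tag{2}$$

This is clear if either projection is zero. Otherwise, let $\theta_i\in[0^\circ,90^\circ]$ be the angle between $x$ and $\Pi_ix$, so that $\|x-\Pi_ix\|=\|x\|\sin\theta_i$. Both projections have zero sum, so $\theta_s+\theta_t\ge30^\circ$ by the triangle inequality for angles. Hence $\sin\theta_s+\sin\theta_t\ge1/2$, which is (2).

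**Nonnegativity.** For four nonnegative numbers, the sum of squares is at most the square of the sum. Therefore $\|a\|^2\le4\|\Pi_sa\|^2$. Since $\Pi_sf=\Pi_sa$, we obtain

$$\|f-\Pi_sf\|=\sigma\|a-\Pi_sa\|\le\sqrt3\,\sigma\|\Pi_sa\|\le\sqrt3\,\sigma\|f\|.$$

Likewise $\|g-\Pi_tg\|\le\sqrt3\,\sigma\|g\|$. It follows that

$$\|f-\Pi_tf\|\le\sqrt3\,\sigma\|f\|+(1+\sqrt3\,\sigma)\|f-g\|.$$

**Combination.** Apply (2) to $f^\circ$, noting that $(I-\Pi_i)f^\circ=(I-\Pi_i)f$. Using $\sigma\le1/20$ and the assumption on $f-g$,

$$\|f^\circ\|\le4\sqrt3\,\sigma\|f\|+2(1+\sqrt3\,\sigma)\|f-g\|\le4\sqrt3\,\sigma\|f\|+0.44\|f^\circ\|.$$

Thus $\|f^\circ\|\le12.4\,\sigma\|f\|$. Substituting $\|f\|^2=m\bar f^2+\|f^\circ\|^2$ yields

$$\|f^\circ\|^2\le\frac{12.4^2}{1-12.4^2/400}\,\sigma^2m\bar f^2\le256\,\sigma^2m\bar f^2.\qquad\square$$

### A.1.2. From Flatness to Lower Bounds

Let $M=(M_y)$ have densities $f_y$ with respect to a measure $\rho$. Fix $J$ disjoint pairs of classes $(y_j,y_j')$, and let $\nu$ be the average of the densities of these $2J$ classes. With $0/0=0$, define the *contrast*

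$$\Gamma(M)=\frac1J\sum_{j=1}^J\int\frac{(f_{y_j}-f_{y_j'})^2}{\nu}\,d\rho .$$

**Lemma A.1.** *Suppose $\Gamma(M)\le\gamma$, where $\gamma>0$.*

*(i) If $M$ is a $k\times k$ confusion matrix, then $\sigma_{\min}(M)\le\sqrt{2\gamma/J}$.*

*(ii) On any latent space, $\mathcal R_n(M)\ge\min\{J/8,\ kJ^2/(16\gamma n)\}$.*

*Proof.* Let $\xi_j=(\mathbf e_{y_j}-\mathbf e_{y_j'})/\sqrt2$, where $\mathbf e_y$ is a standard basis vector. The $\xi_j$ are orthonormal.

(i) Take $\rho$ to be counting measure, and call an output $z$ heavy if $\nu(z)>2/J$. There are fewer than $J/2$ heavy outputs. Let $S$ consist of the vectors in the span of the $\xi_j$ that are orthogonal to all heavy columns of $M$. Then $\dim S\ge J/2$. The sum of $\|M^\top x\|^2$ over an orthonormal basis of $S$ is at most

$$\sum_{z\text{ not heavy}}\frac12\sum_j\big(f_{y_j}(z)-f_{y_j'}(z)\big)^2\le\frac12\cdot\frac2J\cdot J\,\Gamma(M)\le\gamma .$$

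Some unit vector therefore has $\|M^\top x\|^2\le2\gamma/J$.

(ii) We use Assouad's method. Put $\delta^2=\min\{1/4,\ kJ/(8\gamma n)\}$. For $\omega\in\{\pm1\}^J$, let

$$\mathbf w^\omega=\mathbf 1+\sqrt2\,\delta\sum_j\omega_j\xi_j\in\mathcal W.$$

The density $q_\omega=\frac1k\sum_yw^\omega_yf_y$ of one observation is at least $(J/k)\nu$. Let $\omega^j$ be $\omega$ with its $j$th sign flipped. Then $|q_\omega-q_{\omega^j}|=(2\delta/k)|f_{y_j}-f_{y_j'}|$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\frac1J\sum_j\mathrm{KL}(q_\omega\|q_{\omega^j})\le\frac{4\delta^2}{k^2}\cdot\frac kJ\cdot\gamma\le\frac1{2n}.$$

By the inequalities of Pinsker and Jensen, the total variation distance between the two $n$-sample laws is at most $1/2$ on average over $j$. Now draw $\omega$ uniformly. Any estimator of $\omega_j$ errs with probability at least $1/4$ on average over $j$. Apply this to the sign of $\langle\hat{\mathbf w},\xi_j\rangle$. Each wrong sign contributes at least $2\delta^2$ to $\|\hat{\mathbf w}-\mathbf w^\omega\|^2$, so $\mathcal R_n(M)\ge J\delta^2/2$. $\square$

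### A.1.3. Proof of Theorem 4.1(b)

*Proof.* Take the expander pair and any transformations that satisfy HFA. Each of the finitely many source and target symbols has an output distribution. Let $\rho$ be the sum of these distributions.

At a latent point $z$, let $a(z),b(z)\in\mathbb R^m$ list the output densities of the source and target edge symbols. Both vectors are nonnegative. By HFA, the vector $f(z)$ of densities of the $m$ edge classes satisfies

$$f(z)=K_sa(z)=K_tb(z)\qquad\text{for $\rho$-almost every }z.$$

Split the four edges at each right vertex into two pairs. This gives $J=m/2$ pairs, with $\nu=\bar f$. By Lemma 4.3,

$$\sum_j(f_{y_j}-f_{y_j'})^2\le2\|f^\circ\|^2\le1024\,\sigma^2J\nu^2 .$$

Since $\int\nu\,d\rho=1$, every aligned representation satisfies

$$\Gamma(M)\le1024\,\sigma^2. \tag{3}$$

For an aligned classifier, Lemma A.1(i) now gives $\sigma_{\min}(M)\le64\sigma/\sqrt m$. The largest admissible $m$ exceeds $k/2$, and $64\sqrt2<91$. $\square$

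## A.2. Importance Weight Estimation

### A.2.1. Proof of Theorem 4.4

*Proof.* **Upper bounds.** The estimator $\hat{\mathbf w}=\mathbf 1$ has squared error at most $k/4$.

Next, take a classifier with known invertible confusion matrix $K$. Let $\hat{\boldsymbol\mu}$ be the empirical distribution of its predictions. It has mean $K^\top\mathbf w/k$ and total variance at most $1/n$, so

$$\mathbb E\|kK^{-\top}\hat{\boldsymbol\mu}-\mathbf w\|^2\le\frac{k^2}{\sigma_{\min}(K)^2\,n}. \tag{4}$$

Applying (4) to the target classifier gives the raw bound in the first row. Applying it to the classifier of Theorem 5.3 gives the aligned bound. A modality with Fisher index at least $\lambda$ is $\lambda$-conditioned, because $W$ is a confusion matrix. This gives the aligned bound in the second row.

For the raw bound in the second row, average $kW^{-1}\eta(x)$ over the target sample. This estimator is unbiased, since $\mathbb E_{\mathbf w}\,\eta=W\mathbf w/k$. Since $\mathbf w\le\frac32\mathbf 1$, its risk is at most

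$$\frac{3k^2}{2n}\,\mathbb E_{\mathbf 1}\|W^{-1}\eta\|^2=\frac{3k}{2n}\operatorname{tr}W^{-1}\le\frac{3k^2}{2\lambda n}.$$

**Lower bounds in the first row.** Take the expander pair with the largest admissible $m$, and pair the classes as in A.1.3. Then $J>k/4$. The aligned bound follows from (3) and Lemma A.1(ii).

In the raw target modality, $\nu=1/m$ on the edge symbols. The distributions of two paired classes differ by $\pm\sigma$ at exactly two symbols. Hence $\Gamma(P^t)=2\sigma^2m\le2\sigma^2k$, and Lemma A.1(ii) gives the raw bound.

**The example for the second row.** Let $m$ be the largest power of two with $2m\le k$, so that $m\ge16$ and $m>k/4$. Take $K_s,K_t$ from Definition 4.2 with $\sigma=1/20$, and put $\tau=800\lambda\le1$. There are $2m$ classes $(e,+)$ and $(e,-)$, indexed by edges. All other classes emit private symbols.

In modality $i$, an instance of $(e,\pm)$ consists of an edge drawn from $K_i(e,\cdot)$ and an independent binary flag.

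- In the source, the flag is raised with probability $\tau$ for the sign $+$, and never for the sign $-$.
- In the target, it is raised with probability $\tau$ for the sign $-$, and never for the sign $+$.

The posterior factorizes over edge and sign, so $W=(K_i^2\otimes W_{\rm flag})\oplus I$. The symmetric stochastic $2\times2$ matrix $W_{\rm flag}$ has off-diagonal entry $(1-\tau)/(2-\tau)$. Its eigenvalues are therefore $1$ and $\tau/(2-\tau)$. Both Fisher indices are at least $\frac1{400}\cdot\frac\tau2=\lambda$.

**Lower bounds in the second row.** Pair $(e,+)$ with $(e,-)$, so that $J=m$. In an aligned representation, let $f_+,f_-\in\mathbb R^m$ be the density vectors of the two signs. As in A.1.3, at almost every latent point there are nonnegative vectors $a_0,a_1,b_0,b_1$ with

$$f_-=K_sa_0=K_t\big((1-\tau)b_0+\tau b_1\big),\qquad f_+=K_tb_0=K_s\big((1-\tau)a_0+\tau a_1\big).$$

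Thus $f_+\ge(1-\tau)f_-$ and $f_-\ge(1-\tau)f_+$ entrywise. With $F=(f_++f_-)/2$, this gives $|f_+-f_-|\le2\tau F$ entrywise.

The vector $F$ is the image of a nonnegative vector under each of $K_s$ and $K_t$. Lemma 4.3 gives $\|F\|^2\le(1+256/400)\,m\bar F^2\le2m\bar F^2$. Since $\nu=\bar F$, we have $\|f_+-f_-\|^2\le8\tau^2J\nu^2$, and so $\Gamma(M)\le8\tau^2$.

In the raw target modality, consider a symbol with edge $x$. The probabilities that $(e,+)$ and $(e,-)$ assign to it differ by $\tau K_t(e,x)$, for either value of the flag. Also $\nu=\tau/(2m)$ when the flag is raised and $\nu=(2-\tau)/(2m)$ otherwise. As $\sum_xK_t(e,x)^2\le1$,

$$\Gamma(P^t)\le2m\tau+\frac{2m\tau^2}{2-\tau}\le4m\tau\le2k\tau .$$

Lemma A.1(ii), with $J>k/4$ and $\tau=800\lambda$, gives both entries of the second row. $\square$

### A.2.2. Proof of Theorem 4.5

*Proof.* Put $G=M_tM_s^{-1}$, so that $\mathbf w_\infty=G^\top\mathbf w$. Taking $\mathbf w=\mathbf 1$ in the assumption gives $G^\top\mathbf 1=\mathbf 1$. Taking $\mathbf w$ near $\mathbf 1$ then gives $\|(G^\top-I)x\|\le\|x\|/5$ for every zero-sum $x$. Hence $\|G-I\|\le1/5$. Also $G\mathbf 1=\mathbf 1$, because $M_s$ and $M_t$ are row-stochastic.

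Let $f$ and $g$ be corresponding columns of $M_s$ and $M_t$. They have the form $f=K_sa$ and $g=K_tb$ with $a,b\ge0$, and $g=Gf$. Thus

$$\|g-f\|=\|(G-I)f^\circ\|\le\|f^\circ\|/5,$$

and Lemma 4.3 gives $\|f^\circ\|\le16\sigma\sqrt k\,\bar f$. Moreover $\bar g=\bar f$ and $\|g^\circ\|=\|Gf^\circ\|\le\frac65\|f^\circ\|$.

The calculation leading to (3) now gives $\Gamma(M_s)\le1024\sigma^2$ and $\Gamma(M_t)\le\frac{36}{25}\cdot1024\sigma^2$, with $J=k/2$. Apply Lemma A.1(i) to $M_s$ and Lemma A.1(ii) to $M_t$. $\square$

## A.3. Construction of an Optimal Alignment

### A.3.1. Proof of Lemma 5.1

*Proof.* Discard any zero vectors $u_j$. Let $\psi(t)=\cos^2(\pi t/2)$ for $|t|\le1$, and $\psi(t)=0$ otherwise. Let $H$ have density

$$p(h)\propto\prod_j\psi(\langle u_j,h\rangle).$$

This density has a Lipschitz gradient. Its support is the compact polytope on which $|\langle u_j,h\rangle|\le1$ for all $j$. In the interior, write $V=-\log p$. Then

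$$\nabla^2V(h)=\frac{\pi^2}2\sum_j\frac{u_ju_j^\top}{\psi(\langle u_j,h\rangle)},\qquad\nabla^2p=p\,(\nabla V\nabla V^\top-\nabla^2V).$$

The function $p\nabla^2V$ is bounded, and $\int\nabla^2p=0$. Hence $\mathbb E[\nabla V\nabla V^\top]=\mathbb E[\nabla^2V]$.

Fix $j$. The function

$$h\mapsto\mathbb 1\{|\langle u_j,h\rangle|\le1\}\prod_{l\ne j}\psi(\langle u_l,h\rangle)$$

is even, integrable and log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). So $\langle u_j,H\rangle$ has density proportional to $\psi\phi$, for an even log-concave function $\phi$ on $[-1,1]$. Both $\psi$ and $\phi$ are nonincreasing on $[0,1]$, and $\int_0^1\psi=1/2$. Chebyshev's integral inequality gives

$$\mathbb E\,\frac1{\psi(\langle u_j,H\rangle)}=\frac{\int_0^1\phi}{\int_0^1\psi\phi}\le2 .$$

Consequently $\mathbb E[\nabla V\nabla V^\top]\preceq\Lambda$, where $\Lambda=\pi^2\sum_ju_ju_j^\top$.

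We finish with the Cramér–Rao argument. Integration by parts gives $\mathbb E[H\nabla V^\top]=I$. For any $x$, the Cauchy–Schwarz inequality yields

$$(x^\top\Lambda^{-1}x)^2=\big(\mathbb E[\langle x,H\rangle\langle\Lambda^{-1}x,\nabla V\rangle]\big)^2\le\mathbb E\langle x,H\rangle^2\cdot x^\top\Lambda^{-1}x .$$

Therefore $\mathbb E[HH^\top]\succeq\Lambda^{-1}$. $\square$

### A.3.2. Proof of Lemma 5.2

We use the following form of restricted invertibility (Spielman & Srivastava, 2012). Suppose $v_1,\dots,v_N\in\mathbb R^r$ satisfy $\sum_jv_jv_j^\top=I$, and let $0<\epsilon<1$. Then there is an index set $S$ with $|S|\ge\lfloor\epsilon^2r\rfloor$ such that

$$\Big\|\sum_{j\in S}\alpha_jv_j\Big\|^2\ge(1-\epsilon)^2\,\frac rN\,\|\alpha\|^2\qquad\text{for all }\alpha\in\mathbb R^S.$$

*Proof.* **One stage.** Let $E'\subseteq\mathbb R^k$ have dimension $r\ge1$. Project the $2k$ rows of $K_s^{-1}$ and $K_t^{-1}$ onto $E'$, and call the projections $u_j$. They span $E'$, and $\sum_ju_ju_j^\top\preceq2\sigma^{-2}I$ on $E'$. Lemma 5.1 gives a random vector in $B\cap E'$ with second moment at least $\sigma^2I/(2\pi^2)$ on $E'$.

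Since $2\pi^2<20$, the law of large numbers provides $H_1,\dots,H_N\in B\cap E'$ with

$$\Sigma=\frac1N\sum_jH_jH_j^\top\succeq\frac{\sigma^2}{20}I\quad\text{on }E'.$$

If $r\ge2$, apply restricted invertibility to $v_j=(N\Sigma)^{-1/2}H_j$ with $\epsilon=1/\sqrt2$. As $(1-\epsilon)^2/20>1/256$, we obtain a nonempty set $S$ such that

$$\Big\|\sum_{j\in S}\alpha_jH_j\Big\|\ge\frac{\sigma\sqrt r}{16}\|\alpha\|\qquad\text{for all }\alpha.$$

If $r=1$, the longest $H_j$ alone has this property. The selected vectors form a basis of their span $F$. A matrix and its transpose have the same nonzero singular values, so

$$\sum_{j\in S}\langle H_j,x\rangle^2\ge\frac{\sigma^2r}{256}\|P_Fx\|^2\qquad\text{for all }x. \tag{5}$$

**Iteration.** Start with $E'=E$. After each stage, replace $E'$ by the orthogonal complement of $F$ in $E'$, until the dimension is zero. This selects $d$ vectors in total, and the spans from different stages form an orthogonal decomposition of $E$.

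Give weight $1/(2\sqrt{dr})$ to every vector selected at a stage of dimension $r$. Multiplying (5) by the squared weight and summing over stages proves the required inequality.

Finally, a stage of dimension $r$ that selects $\ell$ vectors has total weight at most $\sum_{r'=r-\ell+1}^{r}1/(2\sqrt{dr'})$. These ranges of $r'$ partition $\{1,\dots,d\}$, so

$$\sum_z\beta_z\le\frac1{2\sqrt d}\sum_{r'=1}^d\frac1{\sqrt{r'}}\le1.\qquad\square$$

### A.3.3. Proof of Theorems 5.3 and 4.1(a)

*Proof.* **Feasibility.** Fix $i\in\{s,t\}$. The entries of $K_i^{-1}f_0$ lie in $[0,3/8]$. For $1\le z\le k-2$, the entries of $K_i^{-1}f_z$ lie in $[0,\beta_z/2]$. The sum of these vectors is at most $7/8$ in each entry, so $K_i^{-1}f_{k-1}\ge0$. Since $K_i^{-1}M\mathbf 1=\mathbf 1$, the matrix $K_i^{-1}M$ is row-stochastic.

**Conditioning.** Let $x\in\mathbb R^k$ and $v=M^\top x$, so that $v_z=\langle f_z,x\rangle$. We bound the three orthogonal components of $x$.

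First, $\langle\mathbf 1,x\rangle=\sum_zv_z$. The component of $x$ along $\mathbf 1$ therefore has norm at most $\|v\|$.

Second, $\langle h_0,x\rangle=8v_0-2\langle\mathbf 1,x\rangle$. Its absolute value is at most $(8+2\sqrt k)\|v\|\le8\sqrt k\|v\|$, because $k\ge2$. The component along $h_0$ has norm at most $8\sqrt k\|v\|/\sigma$.

Third, (1) gives $\beta_z\langle h_z,x\rangle=8(v_z-\beta_zv_0)$ for $1\le z\le k-2$. Since $\sum_z\beta_z^2\le1$, these numbers form a vector of norm at most $8\sqrt2\|v\|$. Lemma 5.2 yields $\|P_Ex\|\le256\sqrt2\,\sqrt k\|v\|/\sigma$.

We have $\sigma\le1$, since $K_i\mathbf 1=\mathbf 1$. Adding the three bounds gives $\|x\|\le400\sqrt k\|M^\top x\|/\sigma$, which proves Theorem 5.3.

In modality $i$, apply the classifier with confusion matrix $K_i$ and then relabel its prediction using $K_i^{-1}M$. Both resulting classifiers have confusion matrix $M$, so they satisfy HFA with latent space $[k]$. This proves Theorem 4.1(a). $\square$
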